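\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{Concave monotone dynamics and minimax strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two populations whose members inherit mixed strategies play a finite constant-sum game with a unique equilibrium, or with a completely mixed one. We show that if growth rates are smooth increasing functions of payoffs with negative second derivative, then from any positive Lipschitz initial densities the mean strategies converge to the sets of minimax strategies. This covers the discrete-time replicator dynamics. Conversely, if a common growth rate function is not concave, then even time averages cycle in a Rock-Paper-Scissors game, for an open set of initial conditions.
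\end{abstract}

\section{Introduction}

Can selection alone lead a population to play its minimax strategy? Zero-sum games are the games in which rationality gives its least disputed advice, yet the usual evolutionary models do not follow it. The continuous-time replicator dynamics circles forever around a completely mixed equilibrium, and discretization makes this equilibrium unstable (Akin and Losert, 1984; Hofbauer and Sigmund, 1998; Bailey and Piliouras, 2018; Mertikopoulos et al., 2018). The classical convergence results concern time averages, or agents who do more than reproduce: they compute best replies, try unused strategies, or extrapolate payoffs (Hofbauer and Sorin, 2006; Hofbauer and Sandholm, 2009; Daskalakis and Panageas, 2019).\footnote{Dividing the continuous-time replicator dynamics by mean fitness gives convergence in Matching Pennies (Hofbauer and Sigmund, 1998). In a single population playing a symmetric zero-sum game, however, mean fitness is constant and the cycles remain.}

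We obtain a positive answer by combining two ingredients. The first is concavity. Viossat (2011) defined concave monotonic dynamics as the duals of the convex monotonic dynamics of Hofbauer and Weibull (1996), and pointed out that the discrete-time replicator dynamics is one of them. Concavity has mostly appeared as a defect, since it lets dominated pure strategies survive (Dekel and Scotchmer, 1992; Cabrales and Sobel, 1992). The second ingredient is that individuals may inherit mixed strategies (Hines, 1980; Zeeman, 1981; Akin, 1982; Maynard Smith, 1982; Karev, 2018). With linear growth rates, this does not remove the cycles.

Together, the two ingredients do remove them. Suppose that the game has a unique equilibrium, as generic zero-sum games do, or a completely mixed one, and that the initial distributions of mixed strategies have positive Lipschitz densities. If growth rates are smooth increasing functions of payoffs with negative second derivative, then current play converges to the set of equilibria. There is no mutation, no averaging over time, and no restriction on the strength of selection. We also show that convergence can fail when the growth rate function is affine, or is common to both populations and not concave.

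Section \ref{sec:frame} describes the model and section \ref{sec:res} states the results. Section \ref{sec:discr} specializes them to the discrete-time replicator dynamics. Convergence is proved in section \ref{sec:conv} and the counterexamples are given in section \ref{sec:cyc}. Section \ref{sec:disc} discusses individual behaviour and open cases. Two lemmas are proved in Appendices \ref{app:lin} and \ref{app:bal}.

\section{Framework and classes of dynamics}\label{sec:frame}

Consider a two-player game with finite pure strategy sets $I$ and $J$, each with at least two elements. The payoffs $U_1(\bp,\bq)$ and $U_2(\bp,\bq)$ are bilinear in the mixed strategies $\bp\in\Delta(I)$ and $\bq\in\Delta(J)$, and their sum is constant. Let $O_i$ be the set of optimal (minimax) strategies of player $i$, and $u_i^*$ his equilibrium payoff. The set of Nash equilibria is $O_1\times O_2$.\\

\textbf{Populations} Each player is represented by a large population. An individual is programmed to a mixed strategy, its \emph{type}, which its offspring inherit. The state at time $t$ is a pair of probability densities, $\rho^1_t$ on $\Delta(I)$ and $\rho^2_t$ on $\Delta(J)$, with mean strategies
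$$\bx(t)=\int \bp\,\rho^1_t(\bp)\,d\bp,\qquad \by(t)=\int \bq\,\rho^2_t(\bq)\,d\bq .$$
Initial densities are always assumed \emph{positive and Lipschitz} on the closed simplices. This plays the role of an interior initial condition. Every distribution of types is a weak limit of such densities.\\

\textbf{Dynamics} We study payoff functional dynamics. In continuous time,
\begin{equation}\label{eq:cont}
\dot\rho^1_t(\bp)=\rho^1_t(\bp)\left[f_1(U_1(\bp,\by(t)))-\bar f_1(t)\right],
\end{equation}
where $\bar f_1(t)$ is the population average of the first term in the bracket. In discrete time,
\begin{equation}\label{eq:discr}
\rho^1_{n+1}(\bp)\ \propto\ \rho^1_n(\bp)\,\exp f_1(U_1(\bp,\by(n))).
\end{equation}
Population 2 evolves in the same way, with growth rates $f_2(U_2(\bx,\bq))$. The \emph{link functions} $f_i$ are always assumed $C^3$, with $f_i'>0$, on an interval containing the payoffs.\\

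\textbf{Classes of dynamics} Affine link functions give the replicator dynamics in (\ref{eq:cont}) and exponential weights in (\ref{eq:discr}). Convex and concave link functions give the convex and concave monotonic dynamics of Hofbauer and Weibull (1996) and Viossat (2011). When $f_i''<0$, we write
$$\kappa_i=f_i'(u_i^*)/|f_i''(u_i^*)|.$$

\section{Intuition and main results}\label{sec:res}

\textbf{Intuition.} A concave link function penalizes types whose payoff fluctuates. This is the principle of bet-hedging in a random environment (Cohen, 1966). Here the fluctuations come from the opponent's own cycling, and the minimax strategy is a hedge against them. Each cycle therefore narrows the distribution of types.

This does not yet give convergence. One population might become nearly homogeneous, and exert so little pressure that the other keeps making wide, ever slower oscillations. The proof shows that the two populations narrow in a balanced way in every direction, and that oscillations on slow time scales cannot feed large oscillations on fast ones.

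\begin{theorem}\label{th:main}
Consider a constant-sum game with a unique equilibrium, or with a completely mixed equilibrium. Assume $f_1''<0$ and $f_2''<0$. Then, under (\ref{eq:cont}) or (\ref{eq:discr}) and for all positive Lipschitz initial densities,
$$\mathrm{dist}(\bx(t),O_1)\to0\quad\mbox{and}\quad \mathrm{dist}(\by(t),O_2)\to 0 .$$
Moreover,
\begin{equation}\label{eq:rate}
\int_0^\infty \mathrm{dist}(\bx(t),O_1)^m\,dt<\infty\qquad\mbox{for every } m>2+2\kappa_1/\kappa_2,
\end{equation}
with a sum over generations in discrete time. The symmetric statement holds for $\by$.
\end{theorem}

Games with a unique equilibrium form an open and dense set of zero-sum games (Bohnenblust et al., 1950). The assumption on the curvature cannot be dropped:

\begin{proposition}\label{prop:cyc}
The following holds under both (\ref{eq:cont}) and (\ref{eq:discr}).

(i) Assume that $f_1$ and $f_2$ are affine and that the game has a completely mixed equilibrium. If $(\bx(0),\by(0))$ is not an equilibrium, then $(\bx(t),\by(t))$ stays bounded away from $O_1\times O_2$.

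(ii) Assume that $f_1=f_2=f$ is not concave. Then there is a constant-sum Rock-Paper-Scissors game, with a unique and completely mixed equilibrium, in which neither the mean strategies nor their time averages converge, for a nonempty set of initial densities that is open in the uniform norm.
\end{proposition}

Part (i) is a version of known facts (Zeeman, 1981; Akin, 1982; Bailey and Piliouras, 2018) and is included for comparison. Part (ii) uses the cycle of Shapley (1964), which the link function creates in a game where fictitious play converges.

\section{Discrete-time dynamics}\label{sec:discr}

In the discrete-time replicator dynamics of Maynard Smith (1982), the number of offspring is the payoff plus a background fitness $\omega_i$:
\begin{equation}\label{eq:MS}
\rho^1_{n+1}(\bp)=\rho^1_n(\bp)\,\frac{\omega_1+U_1(\bp,\by(n))}{\omega_1+U_1(\bx(n),\by(n))},
\end{equation}
and likewise for population 2. This is (\ref{eq:discr}) with $f_i(u)=\ln(\omega_i+u)$. Moreover, a single population playing a symmetric constant-sum game is the special case $f_1=f_2$, $\rho_0^1=\rho_0^2$ of our model. Theorem \ref{th:main} thus gives:

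\begin{corollary}\label{cor:MS}
Consider a constant-sum game with a unique equilibrium, or with a completely mixed one, and positive Lipschitz initial densities. For any background fitnesses that make all fitnesses positive, the mean strategies converge under (\ref{eq:MS}) to the sets of optimal strategies. If the game is symmetric, the same holds for a single population, and (\ref{eq:rate}) then holds for every $m>4$.
\end{corollary}

The mean strategy in (\ref{eq:MS}) is the universal portfolio of Cover (1991), with pure strategies as assets. Corollary \ref{cor:MS} is therefore also a last-iterate convergence result for this algorithm in self-play. For exponential weights on pure strategies, such results are obtained by adding an extrapolation term (Daskalakis and Panageas, 2019; Orabona, 2026).

We treat both time structures at once. For a function $h$ of time, let $\tilde h(t)=h(t)$ under (\ref{eq:cont}) and $\tilde h(t)=h(\lfloor t\rfloor)$ under (\ref{eq:discr}). For all real $t\ge0$, put
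\begin{equation}\label{eq:W}
u_t(\bp)=U_1(\bp,\tilde\by(t)),\qquad W_t(\bp)=\int_0^t f_1(u_s(\bp))\,ds,\qquad \rho^1_t\propto\rho^1_0\,e^{W_t},
\end{equation}
and similarly for population 2. In discrete time, this interpolates (\ref{eq:discr}). In continuous time, it rewrites (\ref{eq:cont}) as an equation for $W$ whose right-hand side is bounded and Lipschitz in the uniform norm, so solutions exist and are unique.

\section{Convergence under concave dynamics}\label{sec:conv}

After shifting payoffs and link functions, we may assume that $U_1=-U_2=:U$, $u_i^*=0$ and $f_i(0)=0$. Let $\alpha_i=f_i'(0)$. By extending $\ln f_i'$, we extend $f_i$ to $\R$ with $f_i'>0$ and $f_i''<0$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the game, the link functions and the initial densities. For a positive definite matrix $M$, we write $\|v\|_M^2=v^TMv$, and $\preceq$ is the usual order on symmetric matrices. Each statement about population 1 has a counterpart for population 2, and we omit the population index when possible.

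\subsection{Coordinates}\label{sec:coord}

Let $(\bp^*,\bq^*)$ be the unique equilibrium, or a completely mixed one, with supports $I^*$ and $J^*$. Let $d$ be the rank of $U$ on the product of the tangent spaces of $\Delta(I^*)$ and $\Delta(J^*)$. Choose tangent vectors $\bh_1,\dots,\bh_d$ and $\bk_1,\dots,\bk_d$ with $U(\bh_i,\bk_j)=\delta_{ij}$, and define
$$\xi(\bp)=(U(\bp,\bk_j))_{j\le d},\qquad \eta(\bq)=(U(\bh_i,\bq))_{i\le d},$$
$$\zeta(\bp)=(p_i)_{i\notin I^*},\qquad \zeta'(\bq)=(q_j)_{j\notin J^*}.$$
We claim that, for some matrix $\mathbf B$ and vectors $\mathbf a$, $\mathbf b$ with positive entries,
\begin{equation}\label{eq:normal}
U=\xi\cdot\eta-\mathbf a\cdot\zeta+\mathbf b\cdot\zeta'+\zeta\cdot\mathbf B\zeta' .
\end{equation}

In the completely mixed case, $\zeta$ and $\zeta'$ are void and $U(\bp,\bq)=U(\bp-\bp^*,\bq-\bq^*)=\xi\cdot\eta$. If the equilibrium is unique, every pure strategy outside its support does strictly worse than the value against it (Bohnenblust et al., 1950). Then $U$ is nondegenerate on the tangent spaces, since a small move along a kernel vector would preserve optimality. Hence $(\xi,\zeta)$ and $(\eta,\zeta')$ are affine coordinates with origins $\bp^*$ and $\bq^*$. The function $U-\xi\cdot\eta$ is invariant under translations by the $\bh_i$ and $\bk_j$, so it is a bi-affine function of $(\zeta,\zeta')$. Evaluating it at $\bp=\bp^*$ and at $\bq=\bq^*$ gives (\ref{eq:normal}).

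In both cases,
\begin{equation}\label{eq:dist}
\mathrm{dist}(\bp,O_1)\le C(|\xi(\bp)|+|\zeta(\bp)|).
\end{equation}
In the completely mixed case, this is seen by mixing $\bp-\sum_i\xi_i\bh_i$ with a weight $O(|\xi|)$ of $\bp^*$. Conversely, any small pair $(\xi,\zeta)$ with $\zeta\ge0$ is attained by a strategy within $C(|\xi|+|\zeta|)$ of $\bp^*$.

Let $X_t=\xi(\bx(t))$ and $Y_t=\eta(\by(t))$. The fluctuations that each population has faced are recorded by
$$M_t=\Id+\int_0^t\tilde Y_s\tilde Y_s^T\,ds,\qquad N_t=\Id+\int_0^t\tilde X_s\tilde X_s^T\,ds .$$
If $\chi\ge0$ is continuous with primitive $\Phi$, then $\frac{d}{dt}\mathrm{tr}\,\Phi(M)=\tilde Y^T\chi(M)\tilde Y$. Therefore
\begin{equation}\label{eq:trace}
\int_0^\infty\tilde Y^T\chi(M)\tilde Y\,dt\le d\int_1^\infty\chi(\lambda)\,d\lambda .
\end{equation}
Let $\sigma^2=\|\tilde Y\|^2_{M^{-1}}+\|\tilde X\|^2_{N^{-1}}$, a bounded function of time. Jensen's inequality gives $(\tilde Y^TM^{-1}\tilde Y)^{1+\delta}\le|\tilde Y|^{2\delta}\,\tilde Y^TM^{-1-\delta}\tilde Y$, so
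\begin{equation}\label{eq:sigma}
\int_0^\infty\sigma^{2+\delta}\,dt<\infty\qquad\mbox{for every }\delta>0 .
\end{equation}

\subsection{First estimates}

Let $V_t=\max_{\Delta(I)}W_t$. We call $D_t(\bp)=V_t-W_t(\bp)$ the \emph{lag} of type $\bp$. It is convex and nonnegative on $\Delta(I)$. Put
$$\cD_t(\bp,\bq)=D^1_t(\bp)/\alpha_1+D^2_t(\bq)/\alpha_2,\qquad \ell_t=(1+t)^{-3/4},$$
and let $\Ex_t$ denote expectation under $\rho_t$. The shrinking argument and the determinant bound used in the next proof are standard tools for logarithmic regret (Blum and Kalai, 1999; Hazan et al., 2007).

\begin{lemma}\label{lem:first}
For all $t,L\ge0$, $\bp\in\Delta(I)$ and $\bq\in\Delta(J)$:

(a) $\Ex_t\,e^{D_t/2}\le C$ and $D_t(\bx(t))\le C$.

(b) $\cD_t(\bp^*,\bq^*)\le C\ln(2+t)$, and
$$\cD_{t+L}(\bp,\bq)\le\cD_t(\bp,\bq)+C\ln(2+L)+CL\,(|\bp-\bp^*|+|\bq-\bq^*|).$$

(c) $|\zeta(\bp)|\le C\ell_t(1+D_t(\bp))$ and $\|\xi(\bp)-X_t\|^2_{M_t}\le C(1+D_t(\bp))$.
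\end{lemma}

\begin{proof}
(a) Let $n=|I|-1$ and $Z_t(s)=\int_{\Delta(I)}e^{-sD_t}$. Shrinking the simplex by a factor $s\in(0,1]$ towards a zero of $D_t$ and using convexity gives
\begin{equation}\label{eq:shrink}
Z_t(1)\ge s^nZ_t(s).
\end{equation}
The density $\rho_t$ is within constant factors of $e^{-D_t}/Z_t(1)$. Taking $s=1/2$ gives the first claim, and Jensen's inequality gives the second.

Since $f_1''\le-c$ on the range of payoffs, evaluating $W_t$ at the midpoint of two strategies $\bp$ and $\bp'$ also gives
\begin{equation}\label{eq:strong}
\int_0^t(u_s(\bp)-u_s(\bp'))^2\,ds\le C(D_t(\bp)+D_t(\bp')).
\end{equation}

(b) Let $H_t=\ln\int\rho_0e^{W_t}$, so that $V_t=H_t-\ln Z_t(1)+O(1)$. We have $|D_{t+L}-D_t|\le CL$. Thus (\ref{eq:shrink}) with $s=1/(1+L)$ gives $Z_{t+L}(1)\ge c(1+L)^{-n}Z_t(1)$. Next, $f_i(u)\le\alpha_iu$ implies
$$\dot H^1/\alpha_1+\dot H^2/\alpha_2\le U(\bx-\tilde\bx,\tilde\by)-U(\tilde\bx,\by-\tilde\by).$$
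In continuous time the right-hand side is zero. In discrete time its first term is
$$\int_{\lfloor t\rfloor}^t\mathrm{Cov}_s(u_s,f_1(u_s))\,ds\le C\int_{\lfloor t\rfloor}^t\mathrm{Var}_s(u_s)\,ds .$$
Write $u_s(\bp)=\bp\cdot\mathbf g_s$ and $\Gamma_t=\Id+\int_0^t\mathbf g_s\mathbf g_s^Tds$. By (\ref{eq:strong}) and (a), $\Ex_s\|\bp-\bx(s)\|^2_{\Gamma_s}\le C$. Hence
$$\mathrm{Var}_s(u_s)\le C\,\mathbf g_s^T\Gamma_s^{-1}\mathbf g_s=C\tfrac{d}{ds}\ln\det\Gamma_s .$$
As $\Gamma_{t+L}\preceq C(2+L)\Gamma_{\lfloor t\rfloor}$, the first term contributes at most $C\ln(2+L)$ over $[t,t+L]$. The same holds for the second. Altogether,
\begin{equation}\label{eq:regret}
\sum_{i=1,2}(V^i_{t+L}-V^i_t)/\alpha_i\le C\ln(2+L).
\end{equation}
Since $u_s(\bp^*)\ge0$, the quantity $W_t(\bp^*)$ is nondecreasing in $t$, and likewise for $\bq^*$. So
\begin{equation}\label{eq:V}
0\le W_t(\bp^*)\le V_t\le C\ln(2+t),
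\end{equation}
and $W_{t+L}(\bp)-W_t(\bp)\ge-CL|\bp-\bp^*|$. With (\ref{eq:regret}), this proves (b).

(c) By (\ref{eq:normal}) and (\ref{eq:V}), $\int_0^t|\zeta'(\tilde\by(s))|\,ds\le CW_t(\bp^*)\le C\ln(2+t)$. Let $\bp^0=\bp^*+\sum_i\xi_i(\bp)\bh_i$, which may lie outside the simplex. Then (\ref{eq:normal}) gives
$$W_t(\bp)\le W_t(\bp^0)-ct|\zeta(\bp)|+C\ln(2+t).$$
For a fixed small $s>0$, the point $(1-s)\bp^*+s\bp^0$ is in the simplex. So $W_t(\bp^0)\le V_t/s$, by concavity and (\ref{eq:V}). Since $D_t\ge-W_t$, we get
$$t|\zeta(\bp)|\le C(\ln(2+t)+D_t(\bp)).$$
This implies the first claim. Multiplying by $|\zeta(\bp)|$ then gives $t|\zeta(\bp)|^2\le C(1+D_t(\bp))$. Finally,
\begin{equation}\label{eq:diff}
u_s(\bp)-u_s(\bx(t))=(\xi(\bp)-X_t)\cdot\tilde Y_s+O(|\zeta(\bp)|+|\zeta(\bx(t))|),
\end{equation}
so the second claim follows from (\ref{eq:strong}) and (a).
\end{proof}

In particular $|\zeta(\bx(t))|\le C\ell_t$. This proves the theorem when $d=0$, and we now assume $d\ge1$.

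\subsection{Balance between the populations}

Lemma \ref{lem:first} allows the lag of $\bp^*$ to grow like $\ln t$. We shall instead bound, uniformly in time, the lag of the best type within a given distance of $\bp^*$.

Fix $r_0\le1/e$ smaller than half of every positive coordinate of $\bp^*$ and $\bq^*$, and fix a horizon $T^*$. Let $E$ be the smallest number in $[1,\infty)$ with the following property: for all $t\le T^*$ and $r\in(0,r_0]$, there are strategies $\bp$ and $\bq$ such that
\begin{equation}\label{eq:E}
|\bp-\bp^*|\le r,\qquad|\bq-\bq^*|\le r,\qquad\cD_t(\bp,\bq)\le E\ln(1/r).
\end{equation}
By Lemma \ref{lem:first}(b), $E$ is finite. \emph{No constant below depends on $T^*$ or $E$.}

Let $t\le T^*$, and let $w$ be a unit eigenvector of $M_t$ with eigenvalue $\lambda$. Apply Lemma \ref{lem:first}(c) to the strategy given by (\ref{eq:E}) for $r=r_0\lambda^{-1/2}$. This gives the first inequality below, and summing over an eigenbasis gives the second:
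\begin{equation}\label{eq:weighted}
\lambda\,(w\cdot X_t)^2\le CE\ln(2\lambda),\qquad X_t^TM_t^{3/4}X_t\le CE .
\end{equation}

The next lemma says that the means move almost as if the populations were Gaussian, with covariances proportional to $M^{-1}$ and $N^{-1}$. It is proved in Appendix \ref{app:lin}.

\begin{lemma}\label{lem:lin}
Define $e_1$ and $e_2$ by
$$\dot X=\kappa_1M^{-1}\tilde Y+e_1,\qquad\dot Y=-\kappa_2N^{-1}\tilde X+e_2,$$
and let $\varepsilon=\|e_1\|_M+\|e_2\|_N+|X-\tilde X|+|Y-\tilde Y|$. Then $\int_0^{T^*}\varepsilon^2\,dt\le C\sqrt E$.
\end{lemma}

If $d=1$ and $\varepsilon=0$, these equations give $\frac{d}{dt}(XY)=\frac d{dt}(\kappa_1\ln M-\kappa_2\ln N)$. Since $XY$ is bounded, $M^{1-\theta}N^{-\theta}$ then stays bounded away from $0$ and $\infty$, where
$$\theta=\kappa_2/(\kappa_1+\kappa_2).$$
Appendix \ref{app:bal} extends this balance to any dimension:

\begin{lemma}\label{lem:bal}
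For every $\delta>0$ there is $C_\delta$ such that, for all $T\le T^*$ and $v\in\R^d$,
$$|v|^{1+\delta}\le\exp(C_\delta E^{5/6})\ \|v\|_{M_T}^{1-\theta+\delta}\ \|v\|_{N_T^{-1}}^{\theta}.$$
The same holds with $(M,N,\theta)$ replaced by $(N,M,1-\theta)$.
\end{lemma}

\subsection{A uniform bound on the lags}

\begin{lemma}\label{lem:E}
$E\le C$.
\end{lemma}

\begin{proof}
Fix $T\le T^*$ and $r\le r_0$. We look for types close to the equilibrium whose lags were bounded shortly before $T$.

By Lemma \ref{lem:bal} there is a constant $k_0\ge0$ such that, whenever $\Lambda\ge\exp(E^{5/6})$,
\begin{equation}\label{eq:nondeg}
\|v\|^2_{M_T}\le\Lambda|v|^2\quad\Rightarrow\quad|v|\le\Lambda^{k_0}\|v\|_{N_T^{-1}},
\end{equation}
and likewise with $M$ and $N$ exchanged. Let $k=2k_0+3$ and $B=\max\{1/r,\exp(E^{5/6}),B_0\}$, where $B_0$ is a large constant.

The matrices $M_T$ and $N_T$ have $2d$ eigenvalues in all. So one of the numbers $\Lambda=B^{(5k)^j}$, $0\le j\le2d$, is such that $(\Lambda,\Lambda^{5k}]$ contains none of them. Note that $E\le\Lambda$ and $\ln\Lambda\le CE^{5/6}\ln(1/r)$. It suffices to find $\bp$ and $\bq$ within $r$ of $\bp^*$ and $\bq^*$ with
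\begin{equation}\label{eq:goal}
\cD_T(\bp,\bq)\le C\ln\Lambda .
\end{equation}
Indeed, the minimality of $E$ then gives $E\le CE^{5/6}$.

Let $L=\Lambda^k$. If $T\le L^2$, then $(\bp^*,\bq^*)$ satisfies (\ref{eq:goal}) by Lemma \ref{lem:first}(b). Assume $T>L^2$. Let $P$ and $P'$ be the spectral projections of $M_T$ and $N_T$ for the eigenvalues at most $\Lambda$. Then $\int_0^T(|P\tilde Y|^2+|P'\tilde X|^2)\,dt\le2d\Lambda$. Hence there is $t\in[T-L-1,T]$ with
$$|PY_t|^2+|P'X_t|^2\le2d\Lambda/L .$$

Let $v=PX_t$. We have $M_T\preceq CL\,M_t$. By operator monotonicity of $M\mapsto M^{3/4}$, the spectral gap and (\ref{eq:weighted}),
$$|X_t-v|^2\le\Lambda^{-15k/4}\,X_t^TM_T^{3/4}X_t\le CE\Lambda^{-3k}\le CL^{-2}.$$
Using the spectral gap of $N_T$, we deduce
$$\|v\|_{N_T^{-1}}\le|P'X_t|+C\Lambda^{-5k/2}+|X_t-v|\le C\sqrt{\Lambda/L}.$$
Now (\ref{eq:nondeg}) gives $|v|\le C/\Lambda$, and hence $\|v\|_{M_T}\le C$. Also $|\zeta(\bx(t))|\le C\ell_t\le C/L$.

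For $B_0$ large, there are therefore strategies $\bp^\pm$ with $\xi(\bp^\pm)=X_t\pm v$ and $\zeta(\bp^\pm)=\zeta(\bx(t))$, and such that $|\bp^--\bp^*|\le C/L\le r$. By (\ref{eq:normal}), $u_s(\bp^\pm)=u_s(\bx(t))\pm v\cdot\tilde Y_s$. Since $f_1''$ is bounded on the range of payoffs,
$$D_t(\bp^+)+D_t(\bp^-)\le2D_t(\bx(t))+C\|v\|^2_{M_t}\le C .$$
Lags are nonnegative, so $D_t(\bp^-)\le C$. Construct $\bq^-$ in the same way. Lemma \ref{lem:first}(b), applied between $t$ and $T$, shows that $(\bp^-,\bq^-)$ satisfies (\ref{eq:goal}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The horizon was arbitrary. So (\ref{eq:weighted}) and Lemma \ref{lem:bal} hold at all times, with a constant in place of $E$.

Fix $t$, let $s=\|X_t\|_{N_t^{-1}}$, and suppose $0<s<1/2$. Let $v$ be the projection of $X_t$ on the eigenspaces of $M_t$ with eigenvalue at most $s^{-4}$. By (\ref{eq:weighted}), $\|v\|_{M_t}^2\le C\ln(1/s)$ and $|X_t-v|\le Cs$. In particular $\|v\|_{N_t^{-1}}\le Cs$. Lemma \ref{lem:bal} with $\delta$ small now gives, for every $\theta'\in(0,\theta)$,
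$$|X_t|\le C_{\theta'}\,s^{\theta'}.$$
This inequality is trivial if $s=0$ or $s\ge1/2$.

Since $N_t\preceq CN_{\lfloor t\rfloor}$, it follows for both time structures that $|\tilde X|\le C_{\theta'}\sigma^{\theta'}$. By (\ref{eq:sigma}), $\int_0^\infty|\tilde X|^mdt<\infty$ for all $m>2/\theta=2+2\kappa_1/\kappa_2$. Together with $|\zeta(\bx(t))|\le C\ell_t$ and (\ref{eq:dist}), this proves (\ref{eq:rate}). Convergence follows, because $\bx(t)$ is Lipschitz in $t$.
\end{proof}

\section{Cycling under affine and nonconcave dynamics}\label{sec:cyc}

\begin{proof}[Proof of Proposition \ref{prop:cyc}(i)]
We use the normalization and the coordinates of section \ref{sec:conv}, which do not rely on concavity. Let $\hat X=\int_0^t\tilde X$ and $\hat Y=\int_0^t\tilde Y$. Then $W^1_t=\alpha_1\xi\cdot\hat Y$ and $W^2_t=-\alpha_2\eta\cdot\hat X$. The function
$$\mathcal H(\hat X,\hat Y)=\frac1{\alpha_1}\ln\int\rho_0^1e^{\alpha_1\xi\cdot\hat Y}+\frac1{\alpha_2}\ln\int\rho_0^2e^{-\alpha_2\eta\cdot\hat X}$$
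is convex, with gradient $(-Y,X)$. It is coercive, since $0$ is interior to the ranges of $\xi$ and $\eta$. The direction of motion $(X,Y)$ is orthogonal to the gradient. So $\mathcal H$ is constant under (\ref{eq:cont}) and, by convexity, nondecreasing under (\ref{eq:discr}). By assumption $\mathcal H(0,0)>\min\mathcal H$. The gradient of a coercive convex function is bounded away from zero above such a level.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cyc}(ii)]
Choose an interval $[u_0-\epsilon,u_0+\epsilon]$ on which $f''>0$. Strategies are counted modulo 3, and $j+1$ beats $j$. A win pays $u_0+\epsilon$, a tie $u_0$ and a loss $u_0-\epsilon$. Normalize $f(u_0)=0$, and let $w=f(u_0+\epsilon)$ and $l=-f(u_0-\epsilon)$. By strict convexity, $\gamma:=w/(w+l)\in(1/2,1)$.

Take initial densities $\hat\rho\,e^{W_0}$, with $W_0$ linear and $\max\hat\rho<2\min\hat\rho$. For given $W_0^1$ and $W_0^2$, these form an open set. Include $W_0$ in $W_t$, which is now convex. Its maximum is at a vertex, and $D_t(\bp)\ge p_iD_t(i)$ for each pure strategy $i$. If $W_t$ is $G$-Lipschitz with $G\ge1$, then $\int e^{-D_t}\ge cG^{-2}$. Hence
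\begin{equation}\label{eq:pure}
D_t(i)\ge\sqrt G\quad\Rightarrow\quad x_i(t)\le G^{-1/4}+CG^2\exp(-G^{1/4}),
\end{equation}
and this bound tends to $0$ as $G\to\infty$.

Say that a \emph{stage with data} $\bz=(z_1,z_2,z_3)$ begins when, for some $j$:
\begin{itemize}
\item in one population, the winner, the lags of $(j+1,j-1,j)$ are $(0,0,z_3)$;
\item in the other, the loser, the lags of $(j,j-1,j+1)$ are $(0,z_1,z_2)$.
\end{itemize}
Consider the linear map
$$\mathcal L\bz=(\gamma z_1+z_3,\ z_1,\ z_2-(1-\gamma)z_1).$$
Its characteristic polynomial $\lambda^3-\gamma\lambda^2+(1-\gamma)\lambda-1$ is negative on $(-\infty,1]$ and has positive derivative on $[1,\infty)$. So $\mathcal L$ has one real eigenvalue $\lambda>1$, with positive eigenvector $\bz^*=(1,1/\lambda,\lambda-\gamma)$, and two complex eigenvalues of modulus $\lambda^{-1/2}$. Write $\bz=a\bz^*+\bz^\perp$, with $\bz^\perp$ in the invariant plane, normed so that $\mathcal L$ contracts it. Fix $\delta>0$ so small that $\bz$ and $\mathcal L\bz$ have all entries at least $ca$ on the cone $\|\bz^\perp\|\le\delta a$.

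Suppose that a stage begins with data in this cone, and that both functions $W_t^i$ are $Ka$-Lipschitz, for a fixed $K$. We follow the stage as $a\to\infty$, using (\ref{eq:pure}) with $G$ of order $a$.

As long as the loser's two positive lags exceed $\sqrt G$, it plays $j$ up to $o(1)$. The winner's values of $W$ at $(j+1,j-1,j)$ then grow at rates $(w,-l,0)+o(1)$. After a time $O(\sqrt a)$, the winner therefore plays $j+1$ up to $o(1)$. From then on, the loser's values of $W$ at $(j,j-1,j+1)$ grow at rates $(-l,w,0)+o(1)$. Since $z_2-(1-\gamma)z_1\ge ca$, the lag of $j-1$ is the first to fall to $\sqrt G$. At that time the winner's positive lags are of order $a$. So it keeps playing $j+1$ during the further time $O(\sqrt a)$ that this lag needs to vanish.

Thus a new stage begins after a time $z_1/(w+l)+o(a)$. The roles are exchanged, $j$ is replaced by $j+1$, and the data are $\mathcal L\bz+o(a)$. For $a$ large, the new data are in the cone and $a$ has been multiplied by at least $(1+\lambda)/2$. The Lipschitz constants have grown by at most $Ca$, with $C$ independent of $K$. So the Lipschitz bound is preserved if $K$ was chosen large.

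Choose $W_0^1$ and $W_0^2$ so that a stage with data $a\bz^*$ begins at time $0$, with $a$ large. By induction, the mean strategies visit in turn small neighborhoods of the six pure profiles without ties. Each visit lasts at least a fixed fraction of the time elapsed so far. Hence neither they nor their time averages converge.
\end{proof}

\section{Discussion}\label{sec:disc}

Theorem \ref{th:main} concerns mean strategies. The populations need not become homogeneous: if the initial means form a completely mixed equilibrium, nothing moves. In Matching Pennies and in continuous time, this is the only exception. Otherwise the populations concentrate on the minimax types, so that individuals themselves end up randomizing as the theory prescribes.

\begin{proposition}\label{prop:mono}
Consider a $2\times2$ constant-sum game whose unique equilibrium $(\bp^*,\bq^*)$ is completely mixed. Assume $f_1''<0$, $f_2''<0$ and $(\bx(0),\by(0))\ne(\bp^*,\bq^*)$. Then under (\ref{eq:cont}), $\rho^1_t$ and $\rho^2_t$ converge weakly to the Dirac masses at $\bp^*$ and $\bq^*$.
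\end{proposition}

\begin{proof}
Here $d=1$. By Lemma \ref{lem:first}, the variances $\Sigma_1$ of $\xi$ and $\Sigma_2$ of $\eta$ are $O(1/M_t)$ and $O(1/N_t)$. By Lemmas \ref{lem:bal} and \ref{lem:E}, $M$ is bounded if and only if $N$ is. It thus suffices to exclude that both are bounded.

Suppose they are. Then $D_t$ is nonnegative, has a bounded second derivative, and is bounded at $\bx(t)$, which tends to an interior point. So $D_t$ is uniformly bounded, and the $\Sigma_i$ are bounded away from $0$. The $j$th moment of $\xi$ has derivative $\mathrm{Cov}_t(\xi^j,f_1(\xi Y))$, and similarly for $\eta$. In particular,
$$\dot X=\alpha_1\Sigma_1Y+O(Y^2),\qquad\dot Y=-\alpha_2\Sigma_2X+O(X^2).$$
Let $F=\alpha_2\Sigma_2X^2+\alpha_1\Sigma_1Y^2$. Expanding the $f_i$ to second order gives $\dot F=\Pi(X,Y)+O(F^2)$, where $\Pi$ is a cubic form whose coefficients are polynomials in the moments.

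On cubic forms, the operator $\alpha_1\Sigma_1Y\partial_X-\alpha_2\Sigma_2X\partial_Y$ has eigenvalues $\pm i\nu$ and $\pm3i\nu$, with $\nu^2=\alpha_1\alpha_2\Sigma_1\Sigma_2$. Let $\Pi'$ be the preimage of $\Pi$. Its coefficients are bounded and have time derivatives $O(\sqrt F)$. For large $t$, the function $\hat F=F-\Pi'(X,Y)$ is therefore comparable to $F$ and satisfies $|d\hat F/dt|\le CF\hat F$. Since $\int F<\infty$ and $\hat F\to0$, Gronwall's lemma gives $F=0$ for large $t$. By uniqueness the solution is constant, a contradiction.
\end{proof}

Our results add a second side to the duality of Viossat (2011). When only pure strategies are inherited, a convex link function is what guarantees that dominated pure strategies disappear. When mixed strategies are inherited, convergence to minimax play calls for a concave one.

Several cases remain open. Theorem \ref{th:main} does not cover games with several equilibria none of which is completely mixed, concave link functions whose second derivative vanishes somewhere, or initial distributions with atoms. We also do not know whether Proposition \ref{prop:mono} extends to larger games for generic initial conditions.

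\begin{appendix}

\section{Details on the motion of the means}\label{app:lin}

We prove Lemma \ref{lem:lin}. Fix $t\le T^*$ and drop it from the notation. Let $\beta=-f_1''(0)$, so that $\kappa_1=\alpha_1/\beta$, and let $\Sigma$ be the covariance matrix of $\xi$. By Lemma \ref{lem:first}, all moments of $D$ are bounded and $\Sigma\preceq CM^{-1}$.\\

\textbf{The covariance} Let $w$ be a unit eigenvector of $M$ with eigenvalue $\lambda$. We show that
\begin{equation}\label{eq:cov}
\|(\beta\Sigma-M^{-1})w\|_M\le C\min\{\lambda^{-1/2},\,E\lambda^{-3/4}\}.
\end{equation}
The first bound follows from $\Sigma\preceq CM^{-1}$. For the second, take $z$ with $\|z\|_{M^{-1}}=1$. Let $\phi=z\cdot(\xi-X)$ and $\bh=\sum_iw_i\bh_i$. Then $\Ex\phi=0$ and $|\phi|\le C(1+D)^{1/2}$. Integrating by parts, with $\mathbf n$ the outer normal,
\begin{equation}\label{eq:parts}
z\cdot w+\Ex[\phi\,\partial_{\bh}W]+\Ex[\phi\,\partial_{\bh}\ln\rho_0]=\int_{\partial\Delta(I)}\phi\,\rho\ \bh\cdot\mathbf n .
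\end{equation}
The third term is $O(1)$, because $\ln\rho_0$ is Lipschitz.

The right-hand side is $O(E)$. To see this, let $\hat\bp$ be given by (\ref{eq:E}) for $r=r_0$. By convexity, $(\bp-\hat\bp)\cdot\nabla D(\bp)\ge-D(\hat\bp)\ge-CE$. The divergence theorem and (\ref{eq:shrink}) then give
$$\int_{\partial\Delta(I)}e^{-D/2}\,(\bp-\hat\bp)\cdot\mathbf n\le(n+CE)\,Z(1/2)\le CE\,Z(1).$$
The factor $(\bp-\hat\bp)\cdot\mathbf n$ is nonnegative on every facet. It is at least $c$ on the facets $p_i=0$ with $i\in I^*$, and $\bh\cdot\mathbf n=0$ on the others. Since $|\phi|\rho\le Ce^{-D/2}/Z(1)$, the bound follows.

We turn to $\partial_{\bh}W(\bp)=\int_0^tf_1'(u_s(\bp))\,w\cdot\tilde Y_s\,ds$. Write $\|\cdot\|_j$ for the norm of $L^j[0,t]$, and let $\delta_s=u_s(\bp)-u_s(\bx(t))$. By (\ref{eq:strong}), (\ref{eq:diff}) and Lemma \ref{lem:first},
$$\|\delta\|_2\le C(1+D),\qquad\delta_s=(\xi-X)\cdot\tilde Y_s+O(\ell_t(1+D)).$$
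Since $w\cdot\tilde Y$ is bounded and $\|w\cdot\tilde Y\|_2^2\le\lambda$,
$$\|w\cdot\tilde Y\|_4\le C\lambda^{1/4},\qquad\ell_t\|w\cdot\tilde Y\|_1\le C\lambda^{1/4}.$$
Summing the first inequality over an eigenbasis gives $\|\xi\cdot\tilde Y\|_4\le C\|\xi\|_{M^{1/2}}$. Then (\ref{eq:normal}), (\ref{eq:weighted}) and Lemma \ref{lem:first}(c) give $\|u(\bp)\|_4\le C\sqrt E\,(1+D(\bp))$ for every strategy $\bp$, including $\bx(t)$.

Now $|f_1'(u)-f_1'(u')+\beta(u-u')|\le C(|u|+|u'|)|u-u'|$. H\"older's inequality with exponents $(4,2,4)$ yields
$$\partial_{\bh}W(\bp)-\partial_{\bh}W(\bx(t))=-\beta\lambda\,w\cdot(\xi-X)+O\big(\sqrt E\,\lambda^{1/4}(1+D)^2\big).$$
Inserting this in (\ref{eq:parts}) gives $|z\cdot(w-\beta\lambda\Sigma w)|\le CE\lambda^{1/4}$. Dividing by $\lambda$ and maximizing over $z$ proves (\ref{eq:cov}).

By (\ref{eq:cov}) and (\ref{eq:trace}) with $\chi(\lambda)=\min\{\lambda^{-1},E^2\lambda^{-3/2}\}$,
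\begin{equation}\label{eq:cov2}
\int_0^{T^*}\|\alpha_1\Sigma\tilde Y-\kappa_1M^{-1}\tilde Y\|_M^2\,dt\le C(1+\ln E).
\end{equation}

\textbf{The velocity} We have $\dot X=\Ex[(\xi-X)(f_1(u_t(\bp))-f_1(u_t(\bx)))]$. Moreover, $|\delta_t|\le C(\sigma+\ell_t)(1+D)$ and $|u_t(\bx)|\le|X\cdot\tilde Y|+C\ell_t$. Expanding $f_1$ therefore gives
$$\|\dot X-\alpha_1\Sigma\tilde Y\|_M\le C(\ell_t+\sigma^2+\sigma|X\cdot\tilde Y|).$$
The quantity $|X\cdot\tilde Y|$ is bounded, and it is at most $\|X\|_{M^{1/2}}\|\tilde Y\|_{M^{-1/2}}\le C\sqrt{E\sigma}$. So the square of the right-hand side is at most $C(\ell_t^2+\sigma^4+\sqrt E\sigma^{5/2})$. With (\ref{eq:sigma}) and (\ref{eq:cov2}), this gives $\int_0^{T^*}\|e_1\|_M^2\le C\sqrt E$.

Finally, by (\ref{eq:trace}) with $\chi(\lambda)=\lambda^{-2}$,
$$\int_0^{T^*}|X-\tilde X|^2\le\int_0^{T^*}|\dot X|^2\le C\int_0^{T^*}\big(|M^{-1}\tilde Y|^2+\|e_1\|_M^2\big)\le C\sqrt E .$$
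The estimates for population 2 are symmetric. \rule{0.5em}{0.5em}

\section{Details on the balance between the populations}\label{app:bal}

We prove Lemma \ref{lem:bal}. By homogeneity, assume $|v|=1$. For $\tau>0$, define the positive definite matrices
$$S=(M^{-1}+\tau N)^{-1},\qquad R=(M+(\tau N)^{-1})^{-1}=\tau NSM^{-1}=\tau M^{-1}SN .$$
They satisfy
\begin{equation}\label{eq:order}
S\preceq M,\quad\tau S\preceq N^{-1},\quad R\preceq M^{-1},\quad R\preceq\tau N,\quad RSR\preceq R,\quad SRS\preceq S .
\end{equation}
For a function $F$ of $\tau$, write $\langle F\rangle=\int_0^\infty F(\tau)\,\tau^{\theta-1}d\tau$. Let
$$g=\langle\|v\|_S^2\rangle .$$
Up to a constant factor, this is the quadratic form of the weighted geometric mean of $M$ and $N^{-1}$ (Kubo and Ando, 1980). Its initial value $g_0$ depends only on $\theta$. The first two inequalities in (\ref{eq:order}) give $g\le C\|v\|_M^{2(1-\theta)}\|v\|_{N^{-1}}^{2\theta}$. Let $\Lambda=\|v\|_{M_T}^2$, $g_*=\min_{[0,T]}g$ and $\Theta=\ln(g_0/g_*)$. It suffices to prove that, for every $\delta>0$,
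\begin{equation}\label{eq:Theta}
\Theta\le\delta\ln\Lambda+C_\delta E^{5/6}.
\end{equation}

\textbf{The derivative of $g$} Let $\varphi=v^TSX$ and $\psi=v^TSM^{-1}Y$. Let $\tilde\varphi$ and $\tilde\psi$ be the same expressions with $\tilde X$ and $\tilde Y$ in place of $X$ and $Y$, the matrices being unchanged. Since $\dot S=S(M^{-1}\tilde Y\tilde Y^TM^{-1}-\tau\tilde X\tilde X^T)S$,
$$\frac{d}{dt}\ln g=\cB-\cA,\qquad\mbox{where }\ \cA=\langle\tau\tilde\varphi^2\rangle/g,\quad\cB=\langle\tilde\psi^2\rangle/g .$$
By (\ref{eq:order}), $\cA+\cB\le\sigma^2$, and
\begin{equation}\label{eq:sample}
\sqrt\tau\,|\varphi-\tilde\varphi|\le\varepsilon\|v\|_S,\qquad|\psi-\tilde\psi|\le\varepsilon\|v\|_S .
\end{equation}

\textbf{A substitute for $XY$} Let $c_0=2/(\kappa_1\theta)=2/(\kappa_2(1-\theta))$ and
$$Q=c_0\,\langle\,(v^TSX)(v^TSRY)\,\rangle .$$
We show that $\dot Q$ is close to $\dot g$. From $\partial_\tau S=-SNS$ and $\partial_\tau(\tau S)=SM^{-1}S$, we get
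$$v^TSRY=-\tau\partial_\tau\psi,\qquad v^TSRN^{-1}X=\tau\,\partial_\tau(\tau\varphi).$$
By Lemma \ref{lem:lin}, $\dot X=\kappa_1M^{-1}Y+e_1'$ and $\dot Y=-\kappa_2N^{-1}X+e_2'$, with $\|e_1'\|_M+\|e_2'\|_N\le C\varepsilon$. There are three contributions to $\dot Q$.

First, the main terms of $\dot X$ and $\dot Y$ contribute
$$-c_0\kappa_1\langle\tau\psi\,\partial_\tau\psi\rangle-c_0\kappa_2\langle\tau\varphi\,\partial_\tau(\tau\varphi)\rangle=\langle\psi^2\rangle-\langle\tau\varphi^2\rangle .$$
Here we integrated by parts in $\tau$. The boundary terms vanish because $S=O(1/(1+\tau))$ and $0<\theta<1$.

Second, consider the errors. After an integration by parts, $e_1'$ contributes
$$c_0\,\langle\psi\ v^T(\theta S-\tau SNS)e_1'\rangle .$$
Since $0\preceq\tau SNS\preceq S\preceq M$, this is at most $C\varepsilon\sqrt{g\langle\psi^2\rangle}$ in absolute value. By (\ref{eq:order}), $|v^TSRe_2'|\le\|v\|_S\sqrt\tau\,\|e_2'\|_N$. So $e_2'$ contributes at most $C\varepsilon\sqrt{g\langle\tau\varphi^2\rangle}$ in absolute value.

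Third, consider the variation of the matrices. Let $\Omega=\sup_\tau\|X\|_S\|Y\|_R$. By (\ref{eq:order}), $|Q|\le c_0\,g\,\Omega$. Since $0\preceq\dot M\preceq\sigma^2M$ and $0\preceq\dot N\preceq\sigma^2N$, we have $\pm\dot S\preceq\sigma^2S$ and $\pm\dot R\preceq\sigma^2R$. Hence each of the three terms containing $\dot S$ or $\dot R$ is at most $c_0\sigma^2g\,\Omega$ in absolute value.

To bound $\Omega$, note that $M\succeq\Id$ and $N\succeq\Id$ give
$$S\preceq(M^{-1}+\tau\Id)^{-1}\preceq\tau^{-1/4}M^{3/4},\qquad R\preceq(\Id+(\tau N)^{-1})^{-1}\preceq\tau^{3/4}N^{3/4}.$$
By (\ref{eq:weighted}), $\|X\|_S\|Y\|_R^{1/3}\le CE^{2/3}$, the powers of $\tau$ cancelling. Also $\|Y\|_R\le\|Y\|_{M^{-1}}\le\min\{C,\sigma+\varepsilon\}$. Thus
$$\Omega\le CE^{2/3}\min\{1,\sigma+\varepsilon\}^{2/3}.$$

We now collect the three contributions, and use (\ref{eq:sample}) and $|\dot g|\le\sigma^2g$. This gives $|Q/g|\le CE^{2/3}$ and
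$$\Big|\frac d{dt}\Big(\ln g-\frac Qg\Big)\Big|\le C\varepsilon\sqrt{\cA+\cB}+C\varepsilon^2+CE^{2/3}\sigma^2(\sigma+\varepsilon)^{2/3}.$$
By H\"older's inequality, (\ref{eq:sigma}) and Lemma \ref{lem:lin},
$$\int_0^{T^*}\sigma^2\varepsilon^{2/3}\le\Big(\int_0^{T^*}\sigma^3\Big)^{2/3}\Big(\int_0^{T^*}\varepsilon^2\Big)^{1/3}\le CE^{1/6}.$$
Integrate up to a time at which $g=g_*$. On this interval, $\int\cA=\Theta+\int\cB$. For every $\delta'>0$, Young's inequality then gives
\begin{equation}\label{eq:almost}
\Theta\le\delta'\Big(\Theta+2\int_0^T\cB\,dt\Big)+C_{\delta'}E^{5/6}.
\end{equation}

\textbf{The integral of $\cB$} Since $S\preceq(M^{-1}+\tau\Id)^{-1}$,
$$\tilde\psi^2\le\|v\|_S^2\ \tilde Y^T\chi_\tau(M)\tilde Y,\qquad\chi_\tau(\lambda)=\frac1{\lambda(1+\tau\lambda)},\qquad\int_1^\infty\chi_\tau=\ln(1+1/\tau).$$
Split the integral defining $\cB$ at $\tau_0=(g_*/\Lambda)^{1/\theta}$. For $\tau\ge\tau_0$, use $\chi_\tau\le\chi_{\tau_0}$ and $\langle\|v\|_S^2\rangle=g$. For $\tau<\tau_0$, use $\|v\|_S^2/g\le\Lambda/g_*=\tau_0^{-\theta}$. By (\ref{eq:trace}),
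$$\int_0^T\cB\,dt\le d\ln(1+1/\tau_0)+d\,\tau_0^{-\theta}\int_0^{\tau_0}\tau^{\theta-1}\ln(1+1/\tau)\,d\tau\le C(1+\ln\Lambda+\Theta).$$
Inserting this in (\ref{eq:almost}) and taking $\delta'$ small proves (\ref{eq:Theta}). The second statement of the lemma follows by exchanging the players. \rule{0.5em}{0.5em}

\end{appendix}

\end{document}
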